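\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\mb}{\mathbb}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Analogy by Similarity for Any Number of Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carnap wanted an inductive logic in which an observation counts for more the more it resembles the event being predicted. We construct such a logic for any finite number of two-valued properties, keeping both exchangeability and convergence to relative frequencies. After every sample, one observed object is strictly more relevant than another whenever it differs from the predicted object in a proper subset of the respects in which the other does. The construction also covers ordered scales and wheels of fortune of every size. We then prove that this principle is maximal: no further comparison that treats the properties symmetrically can be added to it in all finite languages.
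\end{abstract}

\section{Introduction}

Three things have long been asked of an inductive logic. The order of the observations should not matter, predictions should approach observed frequencies, and similar cases should be more relevant to each other than dissimilar ones. Carnap's basic system has the first two properties and lacks the third. Proposals for adding the third go back to the 1950s, and the case of more than two properties has been a persistent obstacle. In his discussion of this literature, Huttegger \cite{Huttegger2016} points out that even for two properties there is no principled account of which priors respect the similarities between outcomes.

In this paper I show that all three demands can be met for any number of properties, and that there is a sharp limit to how far the resulting notion of similarity can be strengthened. The framework is set up in \S\ref{framework}, and earlier work is discussed in \S\ref{problem}. In \S\ref{between} I state the analogy principle, which is based on one outcome lying between two others. An inductive logic that satisfies it is presented in \S\ref{logic} and verified in \S\ref{proof}. Finally, in \S\ref{limits} I prove that every symmetric strengthening of the principle fails once the language is large enough.

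\section{The Carnapian Framework}\label{framework}

Let $X_1,X_2,\ldots$ be observations with values in a finite set $K$ of outcomes. By an \emph{inductive logic} I mean a probability law for this sequence that is exchangeable and regular. That is, the probability of a finite initial sequence depends only on its vector of counts $n\in\mb N^K$, where $\mb N$ includes $0$, and this probability $M(n)$ is positive. Write $|n|=\sum_m n_m$, and let $e_i$ be the count vector of a single observation of $i$. The predictive probabilities are
\[
p_i(n)=\frac{M(n+e_i)}{M(n)}.
\]
By de Finetti's theorem \cite{Finetti1937}, $M(n)=\int\prod_m\theta_m^{n_m}\,d\mu(\theta)$ for a unique prior $\mu$ on the simplex $\Sigma$ of chances on $K$.

An inductive logic satisfies \emph{Reichenbach's axiom} if, along every sequence of outcomes whose relative frequencies converge, the predictive probabilities converge to the same limits. The standard example is the Johnson--Carnap rule
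\begin{equation}\label{carnap}
p_i(n)=\frac{n_i+\alpha_i}{|n|+|\alpha|},\qquad \alpha_i>0,
\end{equation}
which comes from a Dirichlet prior \cite{Carnap1980,Zabell1982}.

Analogy has to do with inequalities of the form
\begin{equation}\label{analogy}
p_i(n+e_j)>p_i(n+e_k)\qquad\text{for all } n\in\mb N^K .
\end{equation}
This says that, whatever has been seen so far, an observation of $j$ is better evidence for $i$ than an observation of $k$. Under the rule \eqref{carnap} the two sides are equal whenever $j$ and $k$ are different from $i$.

The classical setting is a language with $q$ two-valued properties. Here $K=\{0,1\}^q$ is the set of Carnap's $Q$-predicates. I write $D(i,j)$ for the set of properties on which $i$ and $j$ differ, and $d(i,j)$ for their number.

\section{The Problem of Analogy by Similarity}\label{problem}

One way to obtain analogies is to let the counts of similar outcomes enter the predictive rule directly. This is done in the systems of Niiniluoto \cite{Niiniluoto1981}, Costantini \cite{Costantini1983} and Kuipers \cite{Kuipers1984}, and it is given an axiomatic basis for outcomes of several types by Huttegger \cite{Huttegger2016,Huttegger2019}. Such rules generally give up exchangeability, and some also give up Reichenbach's axiom, as Spohn \cite{Spohn1981} objected.

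The other way is to change the prior. Skyrms \cite{Skyrms1993} uses mixtures of Dirichlet priors for a wheel of fortune on which neighboring outcomes are similar; see also \cite{Festa1997,Romeijn2006}. For two properties, Carnap \cite{Carnap1959} and Maher \cite{Maher2000} mix a Dirichlet prior with a prior on the Wright manifold, the set of chances under which the properties are independent. Maher \cite{Maher2001} examined the extensions to more properties proposed by Hesse \cite{Hesse1964} and by Carnap and Kemeny. He found both inadequate and concluded that a new approach was needed.

Hill and Paris \cite{Hill2013} took the step of requiring analogical inequalities against every background of evidence. They order outcomes by the distance $d$ and allow any quantifier-free sentence as evidence. Under the usual symmetries between predicates, they find very few solutions for two properties and none for three or more. Versions in which the evidence consists of complete descriptions, as in \eqref{analogy}, are studied in \cite{DAsaro2014}.

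Huttegger \cite{Huttegger2016} questions whether the Wright manifold has much to do with the intended similarities. He suggests that for two properties the prior should instead give enough weight to the neighborhoods of the four edges of $\Sigma$ that join similar outcomes. This suggestion is the starting point of my construction. As far as I know, it has been open whether any prior for three or more properties satisfies Reichenbach's axiom and respects, after every sample, even the uncontroversial comparisons of similarity to which I now turn.

\section{Extending Instantial Relevance}\label{between}

Suppose that $D(i,j)$ is a proper subset of $D(i,k)$. Then $j$ resembles $i$ more than $k$ does, however the properties are weighted. This is essentially the comparison in Maher's weak analogy condition \cite{Maher2001}. I shall impose it after every sample, and in a slightly more general setting.

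A \emph{system of features} is a nonempty family $\F$ of nonempty proper subsets of $K$ that is closed under complements. A set \emph{separates} two outcomes if it contains exactly one of them. We say that $j$ lies \emph{between} $i$ and $k$ if every feature containing $i$ and $k$ also contains $j$.

\begin{quote}
\textbf{Betweenness.} If $j$ lies between $i$ and $k$, and some feature separates $j$ from $k$, then \eqref{analogy} holds.
\end{quote}

The case $j=i$ is included. For $K=\{0,1\}^q$ the features are the $q$ properties and their negations, and $j$ lies between $i$ and $k$ just in case $D(i,j)\subseteq D(i,k)$. For an ordered scale we may take the initial and final segments as features. For a wheel with $s$ outcomes we may take the arcs of $\lfloor s/2\rfloor$ or $\lceil s/2\rceil$ consecutive outcomes. Betweenness then says that relevance to $i$ falls strictly as one moves along the rim, in either direction, from $i$ to the opposite side.

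There is a second way to read the principle. By exchangeability, \eqref{analogy} is equivalent to
\begin{equation}\label{odds}
\frac{p_j(n+e_i)}{p_k(n+e_i)}>\frac{p_j(n)}{p_k(n)}\qquad\text{for all }n .
\end{equation}
On $\{0,1\}^q$ it suffices to require this when $j$ and $k$ differ in one property, since the other cases follow by chaining. So betweenness says that \emph{each observed instance of a property makes it more probable that the next object has that property, given any complete description of its other properties}. In Achinstein's example \cite{Achinstein1963}, a piece of platinum that conducts electricity should make it more probable that a piece of rhodium does. Betweenness asks for inferences of this kind with respect to all properties at once.

Independent Beta priors for the $q$ properties satisfy betweenness. But they never learn a correlation, so they violate Reichenbach's axiom if $q\ge2$. One might hope to do better by perturbing a Dirichlet prior. Suppose we multiply it by a function that is positive and continuous on the closed simplex. If $n_i\to\infty$ for some $i\ne j,k$, with the other counts fixed, then the posterior concentrates at a vertex and $p_j/p_k$ tends to $(n_j+\alpha_j)/(n_k+\alpha_k)$. For $q\ge2$ and $d(j,k)=1$, condition \eqref{odds} makes this convergence strictly increasing for some $i$ and strictly decreasing for others, from the same starting point. That is impossible. Thus no perturbation of this kind will do, and we have to change the behavior of the prior at the boundary.

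\section{An Exchangeable Analogical Inductive Logic}\label{logic}

Let $\U$ be the family of unions of one or more features. For $y\in(0,\infty)^K$ and $S\subseteq K$, write $y_S=\sum_{m\in S}y_m$. Given $G\in\F$ and $X,Y\in\U$, put
\[
a=y_{X\cap G},\quad b=y_{X\setminus G},\quad a'=y_{Y\cap G},\quad b'=y_{Y\setminus G},\quad
w=y_X,\quad w'=y_Y,\quad W=w+w',
\]
and define
\[
Q=\frac{a^2+b^2}{w}+\frac{a'^2+b'^2}{w'}-\frac{a^2b'^2+b^2a'^2}{ww'W},
\qquad U_{G,X,Y}=\frac{Q}{W+y_G}.
\]
Each $U_{G,X,Y}$ is homogeneous of degree zero and takes values in $[0,1]$. For positive constants $A$ and $B$, let
\begin{equation}\label{potential}
V(y)=-A\sum_{F\in\F}\log y_F+B\sum_{F,F'\in\F}\log(y_F+y_{F'})+\sum_{G\in\F}\ \sum_{X,Y\in\U}U_{G,X,Y}.
\end{equation}
Then $V(ty)=V(y)+\delta\log t$, where $\delta=B|\F|^2-A|\F|$. Our prior is
\begin{equation}\label{prior}
d\mu(\theta)\ \propto\ e^{\varepsilon V(\theta)}\prod_{m\in K}\theta_m^{\alpha_m-1}\,d\theta .
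\end{equation}

\begin{theorem}\label{existence}
Let $\F$ be a system of features on $K$, and let the weights $\alpha_m>0$ satisfy $\alpha_F\ge12$ for all $F\in\F$. There are positive constants $A,B,C,c,\varepsilon_0$ such that, for $0<\varepsilon\le\varepsilon_0$, the prior \eqref{prior} defines an inductive logic with the following properties.
\begin{enumerate}
\item[(i)] It satisfies Reichenbach's axiom. In fact,
\[
p_i(n)=\frac{n_i+\alpha_i+\varepsilon\,\xi_i(n)}{|n|+|\alpha|+\varepsilon\delta},
\qquad\text{where } |\xi_i(n)|\le C\text{ for all }n.
\]
\item[(ii)] It satisfies betweenness. In fact, if $j$ lies between $i$ and $k$ and some feature separates $j$ from $k$, then
\[
\frac{p_i(n+e_j)}{p_i(n+e_k)}\ge1+\frac{c\,\varepsilon}{(|n|+1)^2}\qquad\text{for all }n.
\]
\item[(iii)] It is invariant under all permutations of $K$ that preserve $\F$ and $\alpha$.
\end{enumerate}
\end{theorem}

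On $\{0,1\}^q$ with equal weights, the hypothesis is just $|\alpha|\ge24$, whatever $q$ is. The resulting logic is invariant under permuting and negating properties. By (i), it can be taken arbitrarily close to Carnap's rule, uniformly over all samples.

The three sums in \eqref{potential} have different jobs. The first creates the analogies by putting extra weight near the faces of $\Sigma$ on which all objects share a property. For $q=2$ these are exactly Huttegger's four edges. However, two overlapping features also induce an unwanted association between an outcome that has only the first and an outcome that has only the second. The second sum counteracts this.\footnote{Dirichlet densities multiplied by powers of linear forms, which is what the first two sums produce, were studied by Dickey \cite{Dickey1983}.} The third sum provides a margin against errors that arise when some features have been observed far less often than others. Note that the Wright manifold has probability zero for $q\ge2$.

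\section{Verifying the Analogies}\label{proof}

To first order in $\varepsilon$, each inequality \eqref{analogy} reduces to the positivity of a second derivative of $V$. The difficulty is that a single $\varepsilon$ must work for all samples, including very unbalanced ones. We therefore find a lower bound $\sigma_i$ for the first-order term, and show that all higher-order terms are bounded by a multiple of the same function.

In this section $f\lesssim h$ means $f\le Ch$ for a constant depending only on $\F$ and $\alpha$, and $O(\cdot)$ is used in the same sense. We write $V_m=\partial_mV$ and $V_{lm}=\partial_l\partial_mV$.

Fix two outcomes $j,k$ that are separated by some feature, and let $\G$ be the set of features that separate them. There are finitely many such pairs, so all constants can be chosen uniformly. Put
\[
g=V_j-V_k,\qquad \gamma=\min_{G\in\G}y_G,\qquad \rho_m=\min_{m\in F\in\F}y_F .
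\]
Note that $\rho_m\ge y_m$. For $G\in\G$, let $G_k$ be whichever of $G$ and its complement contains $k$. The function $Q$ is unchanged if we exchange $a$ with $b$ and $a'$ with $b'$. So for $G\in\G$ we may, and from now on do, name the variables so that $b=y_{X\cap G_k}$ and $b'=y_{Y\cap G_k}$. Define
\[
\tau_G(X,Y)=\frac1{W+y_G}\left(\frac{b+b'}{W^2}+\frac{b'^2}{w'^2W}\right),
\qquad \tau'_G(X,Y)=\frac1{(W+y_G)W},
\]
and
\[
\sigma_m=\frac1{(\rho_m+\gamma)^2}+\sum_{G\in\G}\ \sum_{X\ni k,\,Y\ni m}\tau_G(X,Y),
\qquad
\nu_m=\sigma_m+\sum_{G\in\G:\,m\in G_k}\ \sum_{X\ni k,\,Y\ni m}\tau'_G(X,Y).
\]
Here $X$ and $Y$ range over $\U$. Both $\sigma_m$ and $\nu_m$ are homogeneous of degree $-2$.

\begin{lemma}\label{derivatives}
The constants $A$ and $B$ can be chosen so that, on $(0,\infty)^K$ and for all $l,m$,
\[
|V_m|\lesssim\frac1{\rho_m},\qquad |V_{lm}|\lesssim\frac1{(\rho_l+\rho_m)^2},\qquad
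|g|\lesssim\frac1\gamma,\qquad |\partial_mg|\lesssim\nu_m,
\]
and so that $\partial_ig\gtrsim\sigma_i$ whenever $j$ lies between $i$ and $k$.
\end{lemma}

\begin{proof}
Regard $U=U_{G,X,Y}$ as a function of the five variables $a,b,a',b',y_G$, and call $w,w,w',w',y_G$ their respective sizes. We have $|Q|\lesssim W$, and the first derivatives of $Q$ are bounded. Its second derivatives are $O(1/w)$ if both are taken in $a,b$, they are $O(1/w')$ if both are taken in $a',b'$, and they are $O(1/W)$ otherwise. Hence the first derivatives of $U$ are $O(1/(W+y_G))$. Its second derivative in two of the five variables is $O(S^{-2})$, where $S$ is the larger of their sizes.

A variable that involves $y_m$ has size at least $\rho_m$. If $X\in\U$ separates $j$ from $k$, then $X$ includes a member of $\G$, so $y_X\ge\gamma$. Also $(\partial_j-\partial_k)U=0$ unless one of $G,X,Y$ separates $j$ from $k$. These remarks prove the first three bounds for $U$. They apply equally to the logarithmic terms of $V$, whose contribution to $\partial_mg$ is moreover $O((\rho_m+\gamma)^{-2})$.

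Now consider $\partial_m(\partial_j-\partial_k)U$. If $\partial_j-\partial_k$ acts on a variable belonging to a set that separates $j$ from $k$, that variable has size at least $\gamma$, and the contribution is $O((\rho_m+\gamma)^{-2})$. Otherwise it acts only if $G\in\G$. It then acts as $\partial_a-\partial_b$ if $X$ contains $j$ and $k$, and as $\partial_{a'}-\partial_{b'}$ if $Y$ does. Let $\chi=(\partial_a-\partial_b)Q$, which is bounded. The terms in which $\partial_m$ falls on $1/(W+y_G)$ are again $O((\rho_m+\gamma)^{-2})$. By the symmetry between $X$ and $Y$,
\begin{equation}\label{main}
\partial_m(\partial_j-\partial_k)\sum_{G,X,Y}U_{G,X,Y}
=2\sum_{G\in\G}\ \sum_{X\ni j,k}\ \sum_Y\frac{\partial_m\chi}{W+y_G}+O\big((\rho_m+\gamma)^{-2}\big).
\end{equation}
With $r=a/w$, $s=b/w$, $r'=a'/w'$ and $s'=b'/w'$, direct calculation gives
\begin{align}
\tfrac12\chi&=r-s+(sr'^2-rs'^2)\frac{w'}W,\nonumber\\
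\tfrac12\partial_a\chi&=\frac sw\left(2-(r'^2+s'^2)\frac{w'}W-r'^2\frac{ww'}{W^2}\right)+rs'^2\frac{w'}{W^2},\label{da}\\
\tfrac12\partial_{a'}\chi&=\frac1W\left(s\Big(2r's'+r'^2\frac wW\Big)+rs'^2\Big(1+\frac{w'}W\Big)\right).\label{db}
\end{align}
The large bracket in \eqref{da} lies in $[3/4,2]$, so \eqref{da} and \eqref{db} are nonnegative. We shall also use $ss'\le\min(s,s')\le(b+b')/W$.

\emph{The upper bound.} If $m\notin G_k$, then $\partial_m\chi=1_{m\in X}\,\partial_a\chi+1_{m\in Y}\,\partial_{a'}\chi$. By \eqref{da}, $\partial_a\chi\lesssim b/w^2+b'/W^2$. Hence
\[
\frac{\partial_a\chi}{W+y_G}\lesssim\tau_G(X,X)+\tau_G(X,X\cup Y),
\qquad\text{and by \eqref{db},}\qquad
\frac{\partial_{a'}\chi}{W+y_G}\lesssim\tau_G(X,Y).
\]
If $m\in G_k$, we use $|\partial_b\chi|\lesssim1/w$ and $|\partial_{b'}\chi|\lesssim1/W$. These give the bounds $\tau'_G(X,X)$ for $m\in X$ and $\tau'_G(X,Y)$ for $m\in Y$. Thus $|\partial_mg|\lesssim\nu_m$.

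\emph{The lower bound.} Suppose $j$ lies between $i$ and $k$. Then $i\notin G_k$ for every $G\in\G$, so for $m=i$ all terms of the sum on the right of \eqref{main} are nonnegative. Let $X\ni j,k$ and $Y\ni i$. The term with index $(G,X,Y)$ is at least $rs'^2/(W(W+y_G))$, by \eqref{db}. The term with index $(G,X\cup Y,X\cup Y)$ is $\gtrsim(b+b')/(W^2(W+y_G))$, by \eqref{da}. Since $s'^2\le rs'^2+(b+b')/W$, these two terms together are $\gtrsim\tau_G(X,Y)$. If instead $X$ contains $k$ but not $j$, then $\tau_G(X,Y)\le2W^{-2}\le2(\rho_i+\gamma)^{-2}$. So the third sum in \eqref{potential} contributes at least
\[
c_1\sigma_i-C_1(\rho_i+\gamma)^{-2}
\]
to $\partial_ig$, where $c_1,C_1>0$ depend only on $\F$.

Call a feature \emph{favorable} if it contains $j$ but not $k$, and let $S_0$ be the sum of $y_F^{-2}$ over the favorable features. Every favorable feature contains $i$, and no feature contains $i$ and $k$ without $j$. Hence the first sum in \eqref{potential} contributes exactly $AS_0$.

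For $\ell=y_F+y_{F'}=\sum_m\ell_my_m$ we have $\partial_i(\partial_j-\partial_k)\log\ell=\ell_i(\ell_k-\ell_j)/\ell^2$. This is nonnegative if neither $F$ nor $F'$ is favorable, and it is at least $-4S_0$ otherwise. Choose $F\ni i$ with $y_F=\rho_i$ and $F'\in\G$ with $y_{F'}=\gamma$. If neither is favorable, their term is at least $(\rho_i+\gamma)^{-2}$. If one of them is favorable, then $S_0\ge(\rho_i+\gamma)^{-2}$. In both cases the second sum in \eqref{potential} contributes at least
\[
B\big((\rho_i+\gamma)^{-2}-(4|\F|^2+1)S_0\big).
\]
Taking $B=C_1$ and $A=(4|\F|^2+1)B$ gives $\partial_ig\ge c_1\sigma_i$.
\end{proof}

The next lemma says that the margin $\sigma$ absorbs influences that pass through a third outcome. This is the reason for the particular form of $Q$.

\begin{lemma}\label{absorb}
If $y\in\alpha+\mb N^K$, then for all $l$ and $m$
\[
\frac{y_m\,\nu_m}{(\rho_l+\rho_m)^2}\lesssim\sigma_l
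\qquad\text{and}\qquad
\frac1{\gamma(\rho_l+\rho_k)^2}\lesssim\sigma_l .
\]
\end{lemma}

\begin{proof}
Here $y_m\gtrsim1$, and $y_X\ge1$ for $X\in\U$. Put $\pi=y_m/(\rho_l+\rho_m)^2$. Choose features $F\ni l$ and $F'\ni m$ with $y_F=\rho_l$ and $y_{F'}=\rho_m$. Since $(\rho_l+\rho_m)(\rho_m+\gamma)\ge\rho_m(\rho_l+\gamma)$, we have $\pi(\rho_m+\gamma)^{-2}\le(\rho_l+\gamma)^{-2}$. The rest of $\nu_m$ is a sum of terms $T/(W+y_G)$ with $G\in\G$, $X\ni k$ and $Y\ni m$, where $T$ is one of
\[
T_1=\frac{b+b'}{W^2},\qquad T_2=\frac{b'^2}{w'^2W},\qquad T_3=\frac1W .
\]
The last occurs only if $m\in G_k$, in which case $y_m\le b'$.

Suppose first that $\rho_l\ge W$. In all three cases $y_mT\le(b+b')/W$, so
\[
\frac{\pi T}{W+y_G}\le\frac{b+b'}{\rho_l^2\,W(W+y_G)} .
\]
If $y_G\le\rho_l$, this is at most $\rho_l^{-2}\le4(\rho_l+\gamma)^{-2}$. If $y_G>\rho_l$, it is at most $(b+b')/(\rho_l^2y_G)$, which is at most $12\,\tau_G(X,Y\cup F)$ because $y_X+y_{Y\cup F}\le2\rho_l$.

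Suppose next that $\rho_l<W$. Then $y_X+y_{Y\cup F}$ and $y_X+y_{F\cup F'}$ are at most $2W$. Moreover
\[
\pi\lesssim\Big(\frac{y_m}{\rho_l+\rho_m}\Big)^2\le\min\Big\{1,\ \Big(\frac{w'}{\rho_l+w'}\Big)^2\Big\},
\]
since $y_m\le\rho_m$ and $y_m\le w'$. Using the bound $1$ for $T_1$, and the bound $(w'/(\rho_l+w'))^2\le(w'/y_{Y\cup F})^2$ for $T_2$, we get $\pi T/(W+y_G)\lesssim\tau_G(X,Y\cup F)$ in these two cases. For $T_3$ we have $y_m/(\rho_l+\rho_m)\le y_{(F\cup F')\cap G_k}/y_{F\cup F'}$, so $\pi T_3/(W+y_G)\lesssim\tau_G(X,F\cup F')$. All these bounds are terms of $\sigma_l$, which proves the first assertion.

For the second, if $\gamma\le\rho_l+\rho_k$ the left side is at most $4(\rho_l+\gamma)^{-2}$. Otherwise take $G\in\G$ with $y_G=\gamma$ and a feature $X\ni k$ with $y_X=\rho_k$. Then $b\ge y_k\gtrsim1$, so $\tau_G(X,F)\gtrsim1/(\gamma(\rho_l+\rho_k)^2)$.
\end{proof}

We now pass from $V$ to the inductive logic. For $x=\alpha+n$, let $\mb E_x$ be expectation when the $y_m$ are independent Gamma variables with shapes $x_m$ and scale one. Put
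\[
Z(x)=\mb E_x\,e^{\varepsilon V(y)},\qquad \av f_x=\frac{\mb E_x[f(y)e^{\varepsilon V(y)}]}{Z(x)},
\]
and let $\Cov_x$ be covariance under the tilted law $\av\cdot_x$. Let
\[
R(y)=\max\Big\{\frac{y_m}{x_m},\ \frac{x_X}{y_X}\ :\ m\in K,\ X\in\U\Big\}.
\]
This function is convex and at least $1$. Since $x_X\ge12$, the formula for the moments of a Gamma variable gives $\mb E_xR^{10}\lesssim1$, uniformly in $x$. Also $|V(y)-V(x)|\lesssim1+\log R(y)$. So for small $\varepsilon$ the number $Z(x)$ is finite and comparable to $e^{\varepsilon V(x)}$, and
\begin{equation}\label{tilt}
R(y)^{-1}\lesssim\frac{e^{\varepsilon V(y)}}{Z(x)}\lesssim R(y),\qquad \av{R^9}_x\lesssim1 .
\end{equation}

Directly from the definitions, $\rho_m(y)\ge\rho_m(x)/R(y)$ and $\gamma(y)\ge\gamma(x)/R(y)$, while
\begin{equation}\label{moderate}
\sigma_m(y)\le R(y)^6\sigma_m(x),\qquad \nu_m(y)\le R(y)^6\nu_m(x).
\end{equation}
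Hence the upper bounds of Lemma \ref{derivatives}, and products of two of the bounds on first derivatives, also hold for tilted expectations, with the right sides evaluated at $x$. For the same reason, replacing $x$ by $x+e_m$ increases each of these bounds by at most a constant factor.

The lower bound carries over too. The event that $x_m\le y_m\le2x_m$ for all $m$ has probability bounded away from zero under $\mb E_x$. On this event $R\le2$ and $\sigma_i(y)\gtrsim\sigma_i(x)$. Thus
\begin{equation}\label{margin}
\av{\partial_ig}_x\gtrsim\sigma_i(x)\qquad\text{if $j$ lies between $i$ and $k$.}
\end{equation}

We shall use the integration by parts formulas
\begin{equation}\label{parts}
\mb E_x[h]=\mb E_{x+e_m}[h-\partial_mh],\qquad \mb E_x[(y_m-x_m)h]=\mb E_x[y_m\partial_mh].
\end{equation}
They will be applied to $e^{\varepsilon V}$ and to its products with first derivatives of $V$.\footnote{With the other coordinates fixed, these functions grow at most polynomially as $y_m\to\infty$. They are bounded as $y_m\to0$ unless $\{m\}$ is a feature, and in that case they are $O(y_m^{-2})$ while $x_m\ge12$. So there are no boundary terms.} Write $\Delta_m\varphi(x)=\varphi(x+e_m)-\varphi(x)$. If $f$ is $g$ or one of the $V_l$, then applying the first formula to the numerator and denominator of $\av f_x$ gives
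\begin{equation}\label{difference}
\Delta_m\av f_x=\frac{\av{\partial_mf}_{x+e_m}+\varepsilon\Cov_{x+e_m}(V_m,f)}{1-\varepsilon\av{V_m}_{x+e_m}} .
\end{equation}
For small $\varepsilon$ the denominator is at least $1/2$.

\begin{lemma}\label{covariance}
If $\varepsilon$ is small enough, then for all $x\in\alpha+\mb N^K$ and all $l,m$,
\[
|\Cov_x(V_l,V_m)|\lesssim\frac1{(\rho_l+\rho_m)^2},\qquad |\Cov_x(V_l,g)|\lesssim\sigma_l,
\]
where the right sides are evaluated at $x$.
\end{lemma}

\begin{proof}
Formula \eqref{difference} expresses differences through covariances. We first express covariances through differences, and then close the loop.\footnote{Decomposing a covariance along a stream of observations is the idea behind stochastic localization \cite{Eldan2013}. The self-improving bound is in the spirit of Dobrushin's method; compare \cite{Follmer1982}.}

Draw $y$ from the tilted law $\av\cdot_x$. Given $y$, run independent Poisson processes with rates $y_m$, and let $x_t$ be $x$ plus the vector of counts at time $t$. Given the history up to time $t$, the vector $(1+t)y$ has law $\av\cdot_{x_t}$, by Bayes' theorem and the homogeneity of $e^{\varepsilon V}$. So the $m$th process has intensity $\av{y_m}_{x_t}/(1+t)$ with respect to this history. If $f$ is square integrable and homogeneous of degree $-1$, its conditional expectation is $(1+t)\av f_{x_t}$. This martingale has locally finite variation, and it converges to $f(y)$ in $L^2$ because the entire history determines $y$. The covariance of two such functions is therefore the expected sum of the products of the jumps of their martingales:
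\begin{equation}\label{jumps}
\Cov_x(f,h)=\int_0^\infty(1+t)\,\mb E\Big[\sum_m\av{y_m}_{x_t}\,\Delta_m\av f_{x_t}\,\Delta_m\av h_{x_t}\Big]\,dt .
\end{equation}
By \eqref{parts}, $\av{y_m}_x=x_m+\varepsilon\av{y_mV_m}_x\lesssim x_m$.

Put $z_t=x_t/(1+t)$. Without the tilt, $z_t$ is the conditional expectation of $y$, so Jensen's inequality bounds the tenth moment of $R(z_t)$ by $\mb E_xR^{10}$. By \eqref{tilt} and H\"older's inequality, $\mb E\,R(z_t)^9\lesssim1$ with the tilt as well. Consequently, if $\Phi\ge0$ is homogeneous of degree $-3$ and $\Phi(z)\le R(z)^9\Phi(x)$ for all $z$, then
\begin{equation}\label{scaling}
\int_0^\infty(1+t)\,\mb E\,\Phi(x_t)\,dt\lesssim\Phi(x)\int_0^\infty\frac{dt}{(1+t)^2}=\Phi(x).
\end{equation}

We apply the following argument twice. Let $h$ be $g$ or a first derivative of $V$. Let $\kappa_{lm},\varphi_m,\psi_m$ be positive functions, homogeneous of degree $-2$. Assume that $\varphi_m$ and $\psi_m$ satisfy \eqref{moderate}, and that $\kappa_{lm}$ satisfies it with $R^2$ in place of $R^6$. Assume also that $|\partial_mh|\lesssim\varphi_m$ and that, on $\alpha+\mb N^K$,
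\begin{equation}\label{hyp}
|\Delta_m\av{V_l}_x|\lesssim\kappa_{lm},\qquad x_m\kappa_{lm}\lesssim1,\qquad x_m\kappa_{lm}(\varphi_m+\psi_m)\lesssim\psi_l .
\end{equation}
We claim that $|\Cov_x(V_l,h)|\lesssim\psi_l$ for small $\varepsilon$. Let $\rho_*=\min_m\rho_m$, and for $\eta>0$ let
\[
L=\sup_{x,\,l}\frac{|\Cov_x(V_l,h)|}{\psi_l+\eta\rho_*^{-2}} .
\]
This is finite, since $|\Cov_x(V_l,h)|\lesssim\rho_*^{-2}$ by Lemma \ref{derivatives}. By \eqref{difference},
\[
|\Delta_m\av h_x|\lesssim\varphi_m+\varepsilon L(\psi_m+\eta\rho_*^{-2}).
\]
Insert this in \eqref{jumps}, and use \eqref{scaling} and \eqref{hyp}. We obtain
\[
|\Cov_x(V_l,h)|\lesssim\sum_mx_m\kappa_{lm}\big(\varphi_m+\varepsilon L(\psi_m+\eta\rho_*^{-2})\big)
\lesssim(1+\varepsilon L)(\psi_l+\eta\rho_*^{-2}).
\]
Thus $L\le C(1+\varepsilon L)$, with $C$ independent of $\eta$ and $\varepsilon$. If $\varepsilon\le1/(2C)$, then $L\le2C$. Letting $\eta\to0$ proves the claim.

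First take $h=V_u$ for a fixed outcome $u$, with $\kappa_{lm}=1/(\rho_l\rho_m)$ and $\varphi_m=\psi_m=\rho_u^{-2}$. The conditions \eqref{hyp} follow from Lemma \ref{derivatives}, \eqref{difference} and $x_m\le\rho_m$. So $|\Cov_x(V_l,V_u)|\lesssim\rho_u^{-2}$. Exchanging $l$ and $u$ and taking the better bound gives the first assertion.

By \eqref{difference} we now have $|\Delta_m\av{V_l}_x|\lesssim(\rho_l+\rho_m)^{-2}$. So we can take $h=g$, with $\kappa_{lm}=(\rho_l+\rho_m)^{-2}$, $\varphi_m=\nu_m$ and $\psi_m=\sigma_m$. The last condition in \eqref{hyp} is Lemma \ref{absorb}. This gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{existence}]
Write $y=|y|\theta$ and integrate out $|y|$. This shows that, for small $\varepsilon$, the density \eqref{prior} is integrable and
\begin{equation}\label{moments}
M(n)=\text{const}\cdot\frac{\prod_m\Gamma(x_m)}{\Gamma(|x|+\varepsilon\delta)}\,Z(x),\qquad x=\alpha+n .
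\end{equation}
Since $x_iZ(x+e_i)/Z(x)=\av{y_i}_x$, it follows from \eqref{parts} that
\[
p_i(n)=\frac{x_i+\varepsilon\av{y_iV_i}_x}{|x|+\varepsilon\delta}.
\]
As $|y_iV_i|\lesssim1$, this proves (i). Part (iii) is clear from \eqref{potential}.

For (ii), formula \eqref{moments} gives
\begin{equation}\label{ratio}
\frac{p_i(n+e_j)}{p_i(n+e_k)}\ge\frac{Z(x+e_i+e_j)\,Z(x+e_k)}{Z(x+e_i+e_k)\,Z(x+e_j)} .
\end{equation}
There is equality if $i\ne j$, and an extra factor $1+1/x_i$ on the left if $i=j$. From now on, take all tilted expectations and evaluate all bounds at $x^*=x+e_i+e_j+e_k$. Put
\[
\beta_m=\varepsilon\av{V_m},\qquad H_m=\varepsilon\av{V_{im}}+\varepsilon^2\Cov(V_i,V_m).
\]
Applying \eqref{parts} once and twice, we get for $m=j,k$
\[
\frac{Z(x^*-e_m)}{Z(x^*)}=1-\beta_m,\qquad
\frac{Z(x^*-e_i-e_m)}{Z(x^*)}=(1-\beta_i)(1-\beta_m)+H_m .
\]
All four quantities are $1+O(\varepsilon)$. The numerator minus the denominator on the right of \eqref{ratio}, divided by $Z(x^*)^2$, is
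\[
(1-\beta_k)H_j-(1-\beta_j)H_k=(1-\beta_k)\big(\varepsilon\av{\partial_ig}+\varepsilon^2\Cov(V_i,g)\big)+\varepsilon\av g\,H_k .
\]
By \eqref{margin}, $\av{\partial_ig}\gtrsim\sigma_i$. By Lemma \ref{covariance}, $|\Cov(V_i,g)|\lesssim\sigma_i$. By all three lemmas,
\[
|\av g\,H_k|\lesssim\frac{\varepsilon}{\gamma(\rho_i+\rho_k)^2}\lesssim\varepsilon\sigma_i .
\]
So the difference is at least $(c'\varepsilon-C'\varepsilon^2)\sigma_i$, for positive constants $c',C'$ that do not depend on $n$. Finally, $\sigma_i\ge(\rho_i+\gamma)^{-2}\gtrsim(|n|+1)^{-2}$. This proves (ii) for small $\varepsilon$.
\end{proof}

\section{The Limits of Analogy}\label{limits}

Betweenness is silent about trade-offs. It does not say that an object differing from $i$ in one property is more relevant than an object differing from $i$ in a hundred other properties. It is natural to want to add at least some comparisons of this kind. In this section I show that none can be added.

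Return to $K=\{0,1\}^q$. The \emph{type} of a triple $(i,j,k)$ is
\[
(a,b,c)=\big(|D(i,j)\setminus D(i,k)|,\ |D(i,k)\setminus D(i,j)|,\ |D(i,j)\cap D(i,k)|\big).
\]
Two triples have the same type just in case one can be turned into the other by permuting and negating properties. So an analogy principle that treats the properties symmetrically, and that does not depend on $q$, is a set $\Pi$ of types. It requires \eqref{analogy} for all triples whose type is in $\Pi$. Betweenness is the set $\Pi_0=\{(0,b,c):b\ge1,\ c\ge0\}$.

\begin{theorem}\label{maximal}
Let $\Pi\supseteq\Pi_0$. There is, for every $q$, an inductive logic on $\{0,1\}^q$ that satisfies Reichenbach's axiom and $\Pi$ if and only if $\Pi=\Pi_0$.

More precisely, let $a,b\ge1$, $r=\max(2,b+c)$ and $q\ge\max(a+b+c,\,2r+1)$. Then no inductive logic satisfies Reichenbach's axiom, betweenness, and $p_i(n+e_j)\ge p_i(n+e_k)$ for all $n$ and all triples of type $(a,b,c)$.
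\end{theorem}

The inductive logic itself is not assumed to be symmetric, and its prior need not have a density. The trade-off mentioned above has type $(1,100,0)$, so it cannot be maintained in a language with $201$ properties.

The proof uses Reichenbach's axiom only through the following standard consequence. Let
\[
\Psi(n)=\log\Big(\frac{|n|!}{\prod_mn_m!}\,M(n)\Big)
\]
be the logarithm of the probability that the first $|n|$ observations have counts $n$.

\begin{lemma}\label{sublinear}
If Reichenbach's axiom holds, then $\Psi(n)=o(|n|)$ as $|n|\to\infty$.
\end{lemma}

\begin{proof}
Take a sequence of outcomes whose frequencies converge to an interior point $\theta^*$ of $\Sigma$. Multiplying predictive probabilities shows that $|n|^{-1}\log M(n)\to\sum_m\theta^*_m\log\theta^*_m$ along it. By de Finetti's representation, the limit is at most the maximum of $\sum_m\theta^*_m\log\theta_m$ over the support of $\mu$. This function of $\theta$ has its unique maximum on $\Sigma$ at $\theta^*$, so $\theta^*$ is in the support. Hence $\mu$ has full support.

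Fix $\zeta\in(0,1)$. By compactness, the sets $(1-\zeta)f+\zeta\Sigma$ with $f\in\Sigma$ have $\mu$-measure at least some $c_\zeta>0$. Take $f=n/|n|$. Under the chances $f$, the vector $n$ is a most probable count vector among at most $(|n|+1)^{|K|}$. Therefore
\[
1\ge e^{\Psi(n)}\ge c_\zeta(1-\zeta)^{|n|}(|n|+1)^{-|K|}.
\]
Since $\zeta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{maximal}]
Theorem \ref{existence} shows that $\Pi_0$ can be satisfied. A type with $b=0$ cannot be added, since for such triples either $j=k$ or betweenness gives the opposite inequality. So it remains to prove the second assertion. Suppose there were such an inductive logic. Write $j\succeq_ik$ if $p_i(n+e_j)\ge p_i(n+e_k)$ for all $n$. We first show that
\begin{equation}\label{near}
l\succeq_ik\qquad\text{whenever } d(i,l)=1\text{ and }d(i,k)\ge r .
\end{equation}
If $D(i,l)\subseteq D(i,k)$, this is betweenness. Otherwise choose $k'$ between $i$ and $k$ with $d(i,k')=b+c$. Then choose $j$ so that $(i,j,k')$ has type $(a,b,c)$ and $D(i,l)\subseteq D(i,j)$. This is possible because $a\ge1$ and $q\ge a+b+c$. Now $l\succeq_ij\succeq_ik'\succeq_ik$.

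Put $u_j=\Delta_j\Psi$. For $i\ne j,k$ we have
\[
\Delta_i(u_j-u_k)(n)=\log p_i(n+e_j)-\log p_i(n+e_k).
\]
For an integer $N\ge2$, define commuting averaging operators by
\[
E_l\varphi(n)=\frac1N\sum_{s=0}^{N-1}\varphi(n+se_l),\qquad E_T=\prod_{l\in T}E_l\quad(T\subseteq K).
\]
Fix a sample $n$. All expressions below are evaluated at $n$, and all limits are taken as $N\to\infty$. We use two facts.
\begin{enumerate}
\item[(a)] If $l\in T$, then $E_Tu_l\to0$. This is because the average over $n_l$ telescopes, and $\Psi=o(N)$ on the relevant box by Lemma \ref{sublinear}.
\item[(b)] If $j\succeq_ik$ and $i\ne j,k$, then $E_T(E_i-1)(u_j-u_k)\ge0$. This is because
\[
(E_i-1)\varphi(n)=\sum_{s=0}^{N-2}\frac{N-1-s}N\,\Delta_i\varphi(n+se_i).
\]
\end{enumerate}

Call $i$ and $j$ \emph{partners} if $r\le d(i,j)\le q-r$, and \emph{neighbors} if $d(i,j)=1$. We prove by downward induction on $T$ that
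\begin{equation}\label{claim}
E_T(E_i-1)u_j\to0\qquad\text{if } T\ne\emptyset,\ i\notin T,\text{ and $i,j$ are partners.}
\end{equation}
This is vacuous for $T=K$. Let $T$ be a proper subset of $K$, possibly empty, and assume \eqref{claim} for all proper supersets of $T$. Define
\[
v_j=-E_T\prod_{l\notin T}(1-E_l)\,u_j .
\]
By (a), $v_j\to0$ if $j\in T$. Call $j$ \emph{active} if it has a partner outside $T$. If $i$ is any such partner, expand all factors of the product except $1-E_i$. The induction hypothesis gives
\begin{equation}\label{common}
v_j=E_T(E_i-1)u_j+o(1).
\end{equation}
Thus, asymptotically, all partners outside $T$ have the same total influence on $j$. We derive two alternatives for each active $j$.

\emph{Either $\limsup v_j\le0$, or every neighbor $j'$ of $j$ is active and $v_j\le v_{j'}+o(1)$.} The partners of $j$ form a connected subgraph of the cube, since they fill at least two consecutive levels. If one of them is in $T$, then some partner $i\notin T$ has a neighbor $l\in T$. By \eqref{near}, \eqref{common}, (b) and (a),
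\[
v_j\le E_T(E_i-1)u_l+o(1)=o(1).
\]
Otherwise all partners of $j$ are outside $T$. Given $j'$, choose $i$ with $d(i,j')=r$ and $d(i,j)=r+1$. Then $i\notin T$, and $i$ is a partner of both $j$ and $j'$. Since $j'\succeq_ij$, (b) and \eqref{common} give $v_j\le v_{j'}+o(1)$.

\emph{Either $\liminf v_j\ge0$, or every neighbor $j'$ of $j$ is active and $v_j\ge v_{j'}+o(1)$.} Suppose $j$ lies between a partner $i\notin T$ and some $l\in T$. Then $j\succeq_il$, so $v_j\ge E_T(E_i-1)u_l+o(1)=o(1)$. Suppose this does not happen, and identify each outcome $l$ with the set $D(j,l)$. Then every set disjoint from a partner outside $T$ is itself outside $T$. Since $j$ is active and partners have at most $q-r$ elements, some set of size $r$ is outside $T$. Two sets of size $r$ that differ by exchanging one element are both disjoint from a third set of size $r$, because $q\ge2r+1$. Hence all sets of size $r$ are outside $T$. Given $j'$, choose such a set $i$ disjoint from $D(j,j')$. Then $d(i,j')=r+1$ and $j\succeq_ij'$. So $j'$ is active and $v_j\ge v_{j'}+o(1)$.

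If $T\ne\emptyset$, follow a path of neighbors from an active $j$ to a member of $T$. Applying the first alternative repeatedly gives $\limsup v_j\le0$, and applying the second gives $\liminf v_j\ge0$. By \eqref{common}, this proves \eqref{claim} for $T$ and completes the induction.

Finally let $T=\emptyset$. Then the second case occurs in both arguments, so $v_j-v_k\to0$ for all neighbors $j,k$. Choose neighbors $j,k$ and an outcome $i$ with $d(i,j)=r$ and $d(i,k)=r+1$. By \eqref{common}, $(E_i-1)(u_j-u_k)\to0$. But by the formula in (b) and betweenness,
\[
(E_i-1)(u_j-u_k)\ge\frac{N-1}N\,\log\frac{p_i(n+e_j)}{p_i(n+e_k)},
\]
and the right side has a positive limit. This is a contradiction.
\end{proof}

\section{Conclusion}

Exchangeability and Reichenbach's axiom leave room for analogy by similarity in every finite language. An agent can regard each instance of a property as evidence for that property in objects of every other description, after any sample, and still learn every correlation between the properties. The size of these analogical effects goes to zero, in keeping with Huttegger's observation that exchangeable analogies are transient. Their direction, however, never changes. What the agent cannot do in all languages is add a fixed rule for trading differences in some properties against differences in others.

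Several things are left open. Theorem \ref{existence} uses a small perturbation, and I have not determined how strong the analogies can be made. The evidence consists of completely described objects. Finally, the construction provides a prior for each language separately, and I do not claim that these priors are marginals of one another. Whether betweenness and Reichenbach's axiom can be combined with language invariance, in the sense of \cite{Kliess2013}, seems to me the most interesting remaining question.

\end{document}
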